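# Tight Variance-Dependent Sample Bounds for Strategy Selection in Single-Decision Influence Diagrams

Claude

*Autonomous unpublished manuscript*

## Abstract

Importance sampling can be used to select a near-optimal strategy in an influence diagram with one decision. Ortiz & Kaelbling (2000) bounded the number of samples this takes when the sample weights are bounded and their variances are unknown. Their method estimates every action at every observation to the same accuracy. We give methods that eliminate actions against a random pivot, divide the permitted error unevenly among the observations, and learn how widely the weights vary. For weights in $[0,1]$, we bound the expected number of samples by an explicit function of the total variance at each observation.

This function is optimal up to a universal constant for every list of total variances, in the worst case over problems that respect the list up to a relabeling of the observations. The lower bound applies to methods that see only the sampled weights and are correct for all weights in $[0,1]$. It requires accuracy $\epsilon\le l/20$, where $l$ is the number of observations, and failure probability $\delta\le 1/10$. One of its terms, the cost of locating the noisy observations, can exceed all the others by a polynomial factor.

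## Introduction

A decision maker who acts under uncertainty needs a *strategy*, a rule that assigns an action to each thing that might be observed. An *influence diagram (ID)* describes such a problem compactly, but the expected utilities it defines can be hard to compute. Sampling replaces that computation by simulation. The question is then how many samples are needed to obtain, with probability at least $1-\delta$, a strategy whose value is within $\epsilon$ of the best.

Ortiz & Kaelbling (2000) studied this question for one decision with $k$ actions and $l$ possible observations. Their Theorem 2 analyzes a *sequential method* that first estimates the variance of each action and then its value. They obtain a strategy by applying it to each observation with error $\epsilon/l$ and failure probability $\delta/l$. Suppose the sample weights for action $a$ and observation $o$ have variance $\sigma_{a,o}^2$ and lie in an interval of length $r_{a,o}$. The expected number of samples is then of order

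$$
kl+\sum_{a,o}\left(\frac{l^2\sigma_{a,o}^2}{\epsilon^2}+\frac{l\,r_{a,o}}{\epsilon}+\Big(\frac{l\,r_{a,o}}{\epsilon}\Big)^{4/3}\right)\ln\frac{kl}{\delta}. \tag{1}
$$

Later work on bandits improved the bound for a single observation (Lu, Tao, & Zhang, 2021). It also treated many observations when the noise is controlled by known bounds (Chen, Gupta, & Li, 2016; Shahverdikondori, Etesami, & Kiyavash, 2026). We know of no tight bound for a whole strategy when the variances are unequal and unknown.

In this paper we provide one. It rests on three intuitions. First, we need accurate estimates only for the best action and for a few actions against which the others are compared. Second, the losses at different observations add, so the permitted error should go where it saves the most samples. Third, rare large weights need only be controlled in total, over all observations at once.

Let $s_o=\sum_a\sigma_{a,o}^2$. For weights in $[0,1]$ and $\delta\le1/2$, our final method is not told the variances, and its expected number of samples is at most a universal constant times

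$$
C(\boldsymbol s)=\frac{\big(\sum_o s_o^{1/3}\big)^3}{\epsilon^2}+\frac{\big(\sum_o s_o^{1/2}\big)^2}{\epsilon^2}\ln\frac1\delta+kl\left(1+\frac1\epsilon\ln\frac1\delta+n^*\right), \tag{2}
$$

where

$$
n^*=\inf\{n>0:\phi(n)\le\epsilon\},\qquad \phi(n)=\sum_o\min\left(\frac1n,\sqrt{\frac{s_o}{n}}\right). \tag{3}
$$

This is Theorem 3. Theorem 4 gives a matching lower bound for every $\boldsymbol s$, when $\epsilon\le l/20$ and $\delta\le1/10$. It concerns methods that see only the weights and are correct for all weights in $[0,1]$. The worst case is taken over problems whose total variances are bounded by a rearrangement of $\boldsymbol s$. Along the way, Theorem 2 improves (1) for arbitrary known ranges.

## Notation

We write $a$ for an action and $o$ for an assignment to the observed variables. For a nonnegative vector $\boldsymbol x$ indexed by observations, $\|\boldsymbol x\|_p=(\sum_o x_o^p)^{1/p}$, also when $p<1$. We write $x^+=\max(x,0)$, and $1[\cdot]$ for an indicator. The Kullback–Leibler divergence is $\mathrm{KL}$, and $\mathrm{kl}(p,q)$ is its value for Bernoulli distributions with means $p$ and $q$.

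Throughout, $k\ge2$, $\epsilon>0$, $0<\delta\le1/2$ and $L=\ln(1/\delta)$. Constants hidden by $O(\cdot)$ and $\Theta(\cdot)$ are universal.

## Definitions

**Value of a strategy** We use the model of Ortiz & Kaelbling (2000). Let $\boldsymbol Z$ be the unobserved chance variables, $\boldsymbol O$ the observed ones, $A$ the decision and $U$ the utility. Define

$$
V_o(a)=\sum_{\boldsymbol z}P(\boldsymbol Z=\boldsymbol z,\boldsymbol O=o\mid A=a)\,U(\boldsymbol z,o,a).
$$

A strategy $\pi$ has value $\sum_oV_o(\pi(o))$. Its *loss* is $\sum_o\big(\max_aV_o(a)-V_o(\pi(o))\big)$.

**Sampling model** A *sample* for the pair $(a,o)$ simulates $\boldsymbol Z$ with the action and observation held fixed. It returns a *weight* $\omega_{a,o}$, the likelihood of the observation times the utility. The weight has mean $V_o(a)$, and different samples are independent. We use nothing else about the ID, so a *problem* is simply an array of weight distributions. Every array arises from some ID: make the observation uniform and parentless, and let the utility be the random quantity $l\,\omega_{a,o}$.

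A *method* chooses pairs to sample, possibly adaptively and at random, and outputs a strategy $\hat\pi$. It draws $N_{a,o}$ samples for the pair $(a,o)$, $N_o$ for the observation $o$, and $N$ in all. It is *$(\epsilon,\delta)$-correct* on a problem if it stops with probability one and its loss exceeds $\epsilon$ with probability at most $\delta$.

**Ranges and variances** The weight $\omega_{a,o}$ lies in an interval of known length $r_{a,o}$ and has unknown variance $\sigma_{a,o}^2$. We set $r_o=\sum_ar_{a,o}$ and $s_o=\sum_a\sigma^2_{a,o}$.

Roughly, the quantity $\phi(n)$ in (3) is the value that can remain hidden after $n$ samples of every pair. If $\boldsymbol s=0$, then $n^*=0$. Otherwise $\phi$ is continuous and decreases from $\infty$ to $0$, so $\phi(n^*)=\epsilon$. Since $\sqrt n\,\phi(n)$ is nonincreasing,

$$
\phi(tn)\le\phi(n)/\sqrt t\qquad\text{for all }t\ge1. \tag{4}
$$

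## Concentration and Change of Measure: Results

We use two standard results. The first concerns sums of bounded variables.

**Lemma 1** *Let $c>0$ and let $Y$ be a sum of independent variables with values in $[0,c]$. Then*

*(a) $\Pr\{Y\le E[Y]/2\}\le\exp(-E[Y]/(8c))$;*

*(b) $E[1/(c+Y)]\le2/(c+E[Y])$.*

**Proof.** Part (a) is the multiplicative Chernoff bound. For (b), rescale so that $c=1$, and let $M=E[Y]$. Convexity gives $E[e^{-uY}]\le\exp(-(1-e^{-u})M)$ for $u\ge0$. Hence

$$
E\frac1{1+Y}=\int_0^\infty e^{-u}E[e^{-uY}]\,du\le\int_0^1e^{-Mx}dx\le\min(1,1/M)\le\frac2{1+M}.\qquad\blacksquare
$$

The second follows from the chain rule and data processing for divergences (see Kaufmann, Cappé, & Garivier, 2016, Lemma 1, and Lattimore & Szepesvári, 2020, Chapter 15).

**Lemma 2** *Suppose a method stops with probability one on the problems $\nu$ and $\nu'$, that $E_\nu[N]<\infty$, and that all the divergences $\mathrm{KL}(\nu_{a,o}\|\nu'_{a,o})$ are finite. Then the divergence of the law of its output under $\nu$ from that under $\nu'$ is at most $\sum_{a,o}E_\nu[N_{a,o}]\,\mathrm{KL}(\nu_{a,o}\|\nu'_{a,o})$.*

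We also use Pinsker's inequality and the bound

$$
\mathrm{kl}(p,q)\le\frac{(p-q)^2}{q(1-q)}. \tag{5}
$$

## Methods for one observation

In this section we fix an observation and drop it from the notation where possible. The methods have two parameters $0<b\le\gamma$. The first controls the typical error, and the second controls how fast larger errors become unlikely. We will need both when we add errors over observations.

### Two-stage Estimator

Algorithm 1 estimates the value $V$ of one action whose weights have range $r$ and variance $\sigma^2$. It is the two-stage scheme of Ortiz & Kaelbling (2000) with different sample sizes. We call its first two steps the *pilot*.

---

**Algorithm 1** Two-stage Estimator, with parameters $(\gamma,b)$

1. Let $m=1+\lfloor r/b\rfloor$. Draw $2m$ weights and set $\hat\sigma^2=\frac1{2m}\sum_{i=1}^m(\omega^{(2i-1)}-\omega^{(2i)})^2$.
2. Let $w=m+\hat\sigma^2/(\gamma b)$.
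3. Draw $\lceil w\rceil$ new weights and return their average $\hat V$.

---

**Lemma 3** *Let $c=E[w]=m+\sigma^2/(\gamma b)$. Algorithm 1 draws at most $4c$ samples in expectation, and $E[1/w]\le2/c$. For either choice of sign and all $x\ge0$,*

$$
\Pr\{\pm(\hat V-V)\ge2\gamma+2bx\}\le e^{-x}.
$$

**Proof.** The expected number of samples is at most $2m+c+1\le4c$. The estimate $\hat\sigma^2$ has mean $\sigma^2$ and is a sum of $m$ independent terms. Each lies between $0$ and $r^2/(2m)\le mb^2/2$. After division by $\gamma b$ these terms lie in $[0,m]$, so Lemma 1(b) gives $E[1/w]\le2/c$.

Let $n=\lceil w\rceil$ and $\theta=\pm1/(2b)$. Then $|\theta|r/n\le1$. Using $e^u\le1+u+u^2$ for $|u|\le1$, we get

$$
E\big[e^{\theta(\hat V-V)}\mid n\big]\le\exp\big(\sigma^2/(4b^2n)\big).
$$

If $\hat\sigma^2>\sigma^2/2$, the exponent is at most $\gamma/(2b)$. In any case it is at most $\sigma^2/(4b^2m)$. By Lemma 1(a), the event $\hat\sigma^2\le\sigma^2/2$ has probability at most $\exp(-\sigma^2/(4b^2m))$. Therefore

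$$
E\big[e^{\theta(\hat V-V)}\big]\le e^{\gamma/(2b)}+1\le e^{\gamma/b},
$$

where we used $y+1\le y^2$ for $y\ge e^{1/2}$. Markov's inequality completes the proof. $\blacksquare$

### Pivot Method

A union bound over the actions costs a factor of $\ln k$. Algorithm 2 avoids it by comparing the remaining actions with one *pivot* in each round. The pivot is drawn in proportion to estimated sampling cost, so each round removes at least half of that cost on average.

---

**Algorithm 2** Pivot Method, with parameters $(\gamma,b)$

1. Run the pilot with parameters $(\gamma,b)$ for each action $a$, and call the result $w_a$. Let $\mathcal A_1$ be the set of all actions.
2. For $t=1,2,\dots$, while $\mathcal A_t\neq\emptyset$:
   - Draw a pivot $p_t\in\mathcal A_t$, choosing $a$ with probability proportional to $w_a$.
   - For each $a\in\mathcal A_t$, obtain $\hat V^t(a)$ from a new run of Algorithm 1 with parameters $(\gamma,b/t)$.
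   - Let $\mathcal A_{t+1}=\{a\in\mathcal A_t:\hat V^t(a)>\hat V^t(p_t)\}$.
3. Return a pivot $p_t$ whose estimate $\hat V^t(p_t)$ is largest over all rounds.

---

**Theorem 1** *Let $\hat a$ be the action returned by the pivot method at observation $o$, and let $\rho_o=\max_aV_o(a)-V_o(\hat a)$. Then*

$$
\Pr\{\rho_o>9\gamma+4bx\}\le e^{-x}\ \text{ for all }x\ge0,\qquad E[N_o]\le68\left(k+\frac{r_o}b+\frac{s_o}{\gamma b}\right).
$$

**Proof.** Each round removes its pivot, so there are at most $k$ rounds. Write $\xi^t(a)=\hat V^t(a)-V_o(a)$. Fix a best action $a^*$. Let $t^*$ be the last round in which it is present, and let $\hat t$ be the round of the returned pivot. Then $\hat V^{t^*}(a^*)\le\hat V^{t^*}(p_{t^*})\le\hat V^{\hat t}(p_{\hat t})$, and so

$$
\rho_o\le\xi^{\hat t}(p_{\hat t})-\xi^{t^*}(a^*).
$$

Put $y=x+\ln3$. If $\rho_o>4\gamma+4by$, then in some round $t$ either $\xi^t(p_t)$ or $-\xi^t(a^*)$ exceeds $2\gamma+2by$. The pivot is chosen before the samples of its round are drawn. Lemma 3, with $b/t$ in place of $b$, thus bounds the probability of each such event by $e^{-ty}$. The total is at most $2/(3e^x-1)\le e^{-x}$. Since $4\gamma+4b\ln3\le9\gamma$, the first claim follows.

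For the second, let $c_a=E[w_a]$, and let $w(\mathcal A)$ and $c(\mathcal A)$ denote sums over a set $\mathcal A$ of actions. Put $\bar c=c(\mathcal A_1)\le k+r_o/b+s_o/(\gamma b)$. Condition on everything before round $t$ and on the estimates of that round. These are independent of the draw of the pivot, so the conditional mean of $w(\mathcal A_{t+1})$ is

$$
\frac1{w(\mathcal A_t)}\sum_{a,p\in\mathcal A_t}w_aw_p\,1[\hat V^t(a)>\hat V^t(p)]\le\frac{w(\mathcal A_t)}2.
$$

Hence $E[w(\mathcal A_t)]\le2^{1-t}\bar c$, where $\mathcal A_t=\emptyset$ after the last round. The Cauchy–Schwarz inequality and Lemma 3 turn this into a bound on the true costs:

$$
E[c(\mathcal A_t)]\le\Big(E[w(\mathcal A_t)]\sum_ac_a^2\,E[1/w_a]\Big)^{1/2}\le2^{1-t/2}\,\bar c.
$$

Since $1+\lfloor tr/b\rfloor\le t(1+\lfloor r/b\rfloor)$, an action $a\in\mathcal A_t$ costs at most $4tc_a$ samples in expectation in round $t$. Step 1 costs at most $2\bar c$. Thus $E[N_o]\le2\bar c+8\bar c\sum_{t\ge1}t2^{-t/2}\le68\bar c$. $\blacksquare$

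Taking $\gamma=\epsilon/13$ and $b=\gamma/\max(1,L)$ gives an action within $\epsilon$ of the best, with probability at least $1-\delta$, at expected cost

$$
O\Big(k+\sum_a\Big(\frac{\sigma_{a,o}^2}{\epsilon^2}+\frac{r_{a,o}}\epsilon\Big)\ln\frac1\delta\Big). \tag{6}
$$

## Methods for a whole strategy

### Allocation Method

We now give each observation its own parameters $(\gamma_o,b_o)$. Correctness will depend only on two constraints, $\sum_o\gamma_o=O(\epsilon)$ and $b_o=O(\epsilon/L)$. We can therefore choose the parameters from rough variance estimates, since a poor estimate affects only the cost.

An observation with $r_o=0$ has constant weights and is settled by one sample per action. We set such observations aside and assume $r_o>0$. Let

$$
\eta=\frac\epsilon{25},\qquad\alpha_o=\frac{r_o^{1/2}}{\sum_{o'}r_{o'}^{1/2}},\qquad d_o=\eta\min\Big(\alpha_o,\frac1L\Big).
$$

---

**Algorithm 3** Allocation Method

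1. For each pair, compute $\hat\sigma^2_{a,o}$ by step 1 of Algorithm 1 with $b=d_o$. Let $\hat s_o=r_od_o+\sum_a\hat\sigma^2_{a,o}$.
2. Let $y_o=\hat s_o^{1/3}/\sum_{o'}\hat s_{o'}^{1/3}$ and $z_o=\hat s_o^{1/2}/\sum_{o'}\hat s_{o'}^{1/2}$.
3. Let $\gamma_o=\eta(\alpha_o+y_o+z_o)/3$ and $b_o=\min(\gamma_o,\eta/L)$.
4. For each $o$, let $\hat\pi(o)$ be the result of an independent run of the pivot method with parameters $(\gamma_o,b_o)$.

---

**Theorem 2** *If each weight $\omega_{a,o}$ lies in an interval of known length $r_{a,o}$, then the allocation method is $(\epsilon,\delta)$-correct, and*

$$
E[N]=O\left(kl+\frac{\|\boldsymbol s\|_{1/3}+L\|\boldsymbol s\|_{1/2}}{\epsilon^2}+\frac{\|\boldsymbol r\|_{1/2}+L\|\boldsymbol r\|_1}\epsilon\right).
$$

**Proof.** *Correctness.* Condition on step 1. The losses $\rho_o$ are then independent. By Theorem 1, $\rho_o$ is stochastically dominated by $9\gamma_o+4b_oX_o$, where the $X_o$ are independent exponential variables of mean one.

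Let $\lambda=L/(2\eta)$. Since $\lambda b_o\le1/2$, we have $E[e^{\lambda b_oX_o}]=(1-\lambda b_o)^{-1}\le e^{2\lambda b_o}$. Also $\sum_ob_o\le\sum_o\gamma_o=\eta$. Therefore

$$
\Pr\Big\{\sum_ob_oX_o>4\eta\Big\}\le e^{2\lambda\eta-4\lambda\eta}=\delta.
$$

With probability at least $1-\delta$, the loss is thus at most $9\eta+16\eta=\epsilon$.

*Number of samples.* Let $Q=(\|\boldsymbol r\|_{1/2}+L\|\boldsymbol r\|_1)/\eta$. Since $\sum_or_o/\alpha_o=\|\boldsymbol r\|_{1/2}$, we have $\sum_or_o/d_o\le Q$. Step 1 therefore costs at most $2(kl+Q)$.

Next, $1/b_o\le1/\gamma_o+L/\eta$ and $\gamma_o\ge\eta\max(\alpha_o,y_o,z_o)/3$. By Theorem 1, the conditional expected cost of step 4 is at most

$$
68\left(kl+3Q+\frac9{\eta^2}\sum_o\frac{s_o}{y_o^2}+\frac{3L}{\eta^2}\sum_o\frac{s_o}{z_o}\right). \tag{7}
$$

It remains to average the last two sums. Let $\bar s_o=E[\hat s_o]=s_o+r_od_o$. Each of the independent terms that make up $\hat\sigma^2_{a,o}$ is at most $r_{a,o}d_o\le r_od_o$. Lemma 1(b) gives $E[1/\hat s_o]\le2/\bar s_o$.

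For $p\in\{1/3,1/2\}$, put $u_o=\hat s_o^p/\sum_{o'}\hat s_{o'}^p$, so that $1/u_o=1+\sum_{o'\ne o}(\hat s_{o'}/\hat s_o)^p$. Minkowski's inequality, independence across observations, and Jensen's inequality (as $2p\le1$) give

$$
E[u_o^{-2}]^{1/2}\le1+\sum_{o'\ne o}\big(E[\hat s_{o'}^{2p}]\,E[\hat s_o^{-2p}]\big)^{1/2}\le\sqrt2\sum_{o'}\Big(\frac{\bar s_{o'}}{\bar s_o}\Big)^p.
$$

Using $s_o\le\bar s_o$, we obtain

$$
E\sum_o\frac{s_o}{y_o^2}\le2\|\bar{\boldsymbol s}\|_{1/3},\qquad E\sum_o\frac{s_o}{z_o}\le2\|\bar{\boldsymbol s}\|_{1/2}.
$$

Finally, $\sum_od_o\le\eta$ and $\sum_od_o^2\le\eta^2/L$. By Hölder's inequality,

$$
\Big(\sum_o(r_od_o)^{1/3}\Big)^3\le\Big(\sum_o\frac{r_o}{d_o}\Big)\Big(\sum_od_o\Big)^2\le Q\eta^2,
$$

$$
\Big(\sum_o(r_od_o)^{1/2}\Big)^2\le\Big(\sum_o\frac{r_o}{d_o}\Big)\sum_od_o^2\le\frac{Q\eta^2}L.
$$

Since $x\mapsto x^p$ is subadditive, $\|\bar{\boldsymbol s}\|_{1/3}\le4\|\boldsymbol s\|_{1/3}+4Q\eta^2$ and $\|\bar{\boldsymbol s}\|_{1/2}\le2\|\boldsymbol s\|_{1/2}+2Q\eta^2/L$. Substituting in (7) proves the theorem. $\blacksquare$

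Since $\|\boldsymbol x\|_{1/3}\le l^2\|\boldsymbol x\|_1$ and $\|\boldsymbol x\|_{1/2}\le l\|\boldsymbol x\|_1$, this bound never exceeds a constant times (1). However, the term $\|\boldsymbol r\|_{1/2}/\epsilon$ is wasteful when the ranges are loose. For weights in $[0,1]$ it equals $kl^2/\epsilon$, even if all the variances are zero.

### Clipping Method

Our final method, for weights in $[0,1]$, learns narrower intervals and moves every later weight to the nearest point of its interval. Clipping introduces a bias. We show that the total bias is controlled by the total width of the intervals, which the method can see.

---

**Algorithm 4** Clipping Method

1. For stages $j=1,2,\dots$, using new samples in each stage:
   - Let $n_j=2^j\lceil16L/\epsilon\rceil$.
   - For each pair, draw one weight $g_{a,o}$, called its *center*, and then $n_j$ more weights $\omega_{a,o}^{(i)}$.
   - Let $h_o=\max_{a,i}|\omega_{a,o}^{(i)}-g_{a,o}|$.
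   - If $\sum_oh_o\le n_j\epsilon/8$, go to step 2.
2. Run the allocation method with accuracy $\epsilon/2$, failure probability $\delta/2$ and ranges $r_{a,o}=2h_o$. Clip each new weight for $(a,o)$ to $[g_{a,o}-h_o,\,g_{a,o}+h_o]$.

---

For a given stage, let

$$
B_o=\sum_aE\big[(|\omega_{a,o}-g_{a,o}|-h_o)^+\big],
$$

where the expectation is over a new weight only. Clipping changes $V_o(a)$ by at most the $a$-th term of this sum.

**Lemma 4** *In a stage with $n_j=n$, and conditionally on the centers, $E[\exp(nB_o/2-h_o\ln2)]\le1$.*

**Proof.** For $x\in[0,1]$, let $F(x)=n\sum_a\Pr\{|\omega_{a,o}-g_{a,o}|>x\}$. By independence, $\Pr\{h_o\le x\}\le e^{-F(x)}$. Also

$$
nB_o=\int_0^1F(x)\,1[h_o\le x]\,dx,\qquad h_o=\int_0^11[h_o>x]\,dx.
$$

Jensen's inequality for the uniform distribution on $[0,1]$ gives

$$
e^{nB_o/2-h_o\ln2}\le\int_0^1\Big(e^{F(x)/2}\,1[h_o\le x]+\tfrac12\,1[h_o>x]\Big)dx.
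$$

With $u=e^{-F(x)/2}$, the integrand has mean at most $\frac12+u^2(\frac1u-\frac12)=1-\frac12(1-u)^2\le1$. $\blacksquare$

**Theorem 3** *On every problem with weights in $[0,1]$, the clipping method is $(\epsilon,\delta)$-correct and satisfies $E[N]=O(C(\boldsymbol s))$, with $C$ as in (2).*

**Proof.** *Correctness.* Step 1 ends at the latest when $n_j\ge8l/\epsilon$. Within a stage, the observations are independent. By Lemma 4 and Markov's inequality,

$$
n_j\sum_oB_o\le2\ln2\sum_oh_o+2\ln\frac{2^{j+1}}\delta \tag{8}
$$

fails with probability at most $\delta/2^{j+1}$. With probability at least $1-\delta/2$, it holds in every stage that is run.

In the last stage, the first term on the right of (8) is at most $n_j\epsilon/4$ by the stopping rule. The second is at most $2(j+2)L\le n_j\epsilon/4$. Hence $\sum_oB_o\le\epsilon/2$.

Clipping changes the difference between the values of two actions at $o$ by at most $B_o$. The loss of any strategy is therefore at most its loss in the clipped problem plus $\sum_oB_o$. By Theorem 2, the loss in the clipped problem is at most $\epsilon/2$ with conditional probability at least $1-\delta/2$.

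*Number of samples.* Bounding a maximum of squares by their sum gives $E[h_o^2]\le2n_js_o$. Since also $h_o\le1$,

$$
E\sum_oh_o\le\sum_o\min\big(1,\sqrt{2n_js_o}\big)\le\sqrt2\,n_j\phi(n_j).
$$

If $n_j\ge2048n^*$, then $\phi(n_j)\le\epsilon/\sqrt{2048}$ by (4). By Markov's inequality, such a stage fails the stopping test with probability at most $1/4$, independently of the earlier stages.

Let $j_0$ be the first such stage, so that $n_{j_0}\le\max(n_1,4096n^*)$. Let $J$ be the last stage run. Then

$$
E\sum_{j\le J}n_j\le n_{j_0}+\sum_{i\ge0}4^{-i}2^in_{j_0}=3n_{j_0}=O(1+L/\epsilon+n^*). \tag{9}
$$

Stage $j$ draws at most $2kl\,n_j$ samples, so step 1 costs $O(C(\boldsymbol s))$ in expectation.

Clipping is a 1-Lipschitz map, so it increases no variance. The ranges in step 2 satisfy $\|\boldsymbol r\|_1=2k\sum_oh_o\le2kl$ and, by the stopping rule, $\|\boldsymbol r\|_{1/2}\le l\|\boldsymbol r\|_1\le kl\,n_J\epsilon/4$. By Theorem 2, the conditional expected cost of step 2 is

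$$
O\left(\frac{\|\boldsymbol s\|_{1/3}+L\|\boldsymbol s\|_{1/2}}{\epsilon^2}+kl\Big(1+\frac L\epsilon+n_J\Big)\right).
$$

Taking expectations and using (9) completes the proof. $\blacksquare$

Ortiz & Kaelbling (2000) also bound the number of samples with high probability, whereas our bounds are on its expectation. To keep their guarantee as well, one can run both methods with failure probability $\delta/2$, alternate between them, and accept the first answer.

## Lower bound

A weight in $[0,1]$ has variance at most $1/4$, so the possible lists of total variances are the vectors $\boldsymbol s\in[0,k/4]^l$. Let $\mathcal M(\boldsymbol s)$ be the set of problems with weights in $[0,1]$ such that, after some permutation of the observations, $\sum_a\sigma_{a,o}^2\le s_o$ for all $o$. The function $C$ is symmetric and nondecreasing in $\boldsymbol s$. The clipping method therefore has expected cost $O(C(\boldsymbol s))$ throughout $\mathcal M(\boldsymbol s)$. No correct method does better, even one designed for this particular $\boldsymbol s$.

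**Theorem 4** *There is a universal constant $c_0>0$ with the following property. Let $k\ge2$, $l\ge1$, $0<\epsilon\le l/20$, $0<\delta\le1/10$ and $\boldsymbol s\in[0,k/4]^l$. If a method is $(\epsilon,\delta)$-correct on all problems with weights in $[0,1]$, then*

$$
\bar N:=\sup_{\nu\in\mathcal M(\boldsymbol s)}E_\nu[N]\ \ge\ c_0\,C(\boldsymbol s).
$$

**Proof.** We may assume $\bar N<\infty$. The proof has three steps, which together bound $\bar N$ from below by a constant times each term of (2).

*Step 1: the terms with $\ln(1/\delta)$.* Let

$$
T=\max\left(\frac{kl}{3\epsilon},\frac{\|\boldsymbol s\|_{1/2}}{9\epsilon^2}\right),\qquad\Delta_o=\max\left(\frac kT,\sqrt{\frac{s_o}T}\right),\qquad q_o=\frac{s_o}k.
$$

Then $\sum_o\Delta_o\ge3\epsilon$ and $q_o\le1/4$. Since $T\ge2k$, we also have $\Delta_o\le1/2$.

In the *base* problem, every weight at $o$ is Bernoulli with mean $q_o$. This problem belongs to $\mathcal M(\boldsymbol s)$. Draw actions $a_o$ independently and uniformly. In the *raised* problem, the mean of each pair $(a_o,o)$ becomes $q_o+\Delta_o$. By (5), whichever term attains the maximum in $\Delta_o$,

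$$
\mathrm{kl}(q_o,q_o+\Delta_o)\le\frac{4\Delta_o^2}{q_o+\Delta_o}\le\frac{4k}T.
$$

Let $P_0$ and $P_1$ be the joint laws of $((a_o)_o,\hat\pi)$ when the method runs on the base and raised problems. Averaging Lemma 2 over the $a_o$ gives $\mathrm{KL}(P_0\|P_1)\le4\bar N/T$.

Consider the event $\sum_o\Delta_o1[\hat\pi(o)\ne a_o]>\epsilon$. Under $P_1$ the sum is the loss, so the event has probability at most $\delta$. Under $P_0$, given $\hat\pi$, the indicators are independent with mean $1-1/k\ge1/2$. The sum then stochastically dominates a variable that is symmetric about $\sum_o\Delta_o/2>\epsilon$, so the event has probability at least $1/2$. By data processing,

$$
\frac{4\bar N}T\ge\mathrm{kl}(1/2,\delta)\ge\frac12\ln\frac1{4\delta}\ge\frac L6.
$$

Hence $\bar N\ge TL/24$.

The next two steps share the following fact. Suppose a problem is drawn at random, and no strategy can have loss above a number $D\ge20\epsilon$. Then correctness implies

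$$
E[\text{loss}]\le\epsilon+\delta D\le0.15D. \tag{10}
$$

*Step 2: the terms $kl$ and $kl\,n^*$.* Suppose that $q\in(0,1]$ and $H_1,\dots,H_l\in[0,1]$ satisfy

$$
H_i^2q(1-q)\le s_i\ \text{ for all }i,\qquad D:=q\sum_iH_i\ge20\epsilon.
$$

We claim that $\bar N\ge kl/(20q)$.

Draw a uniform ordering $o_1,\dots,o_l$ of the observations and independent uniform actions $a_1,\dots,a_l$. Declare each index $i$ *active* independently with probability $1/2$. For an active $i$, the weight of $(a_i,o_i)$ is $H_i$ with probability $q$ and $0$ otherwise. All other weights are $0$. Every such problem is in $\mathcal M(\boldsymbol s)$, and the loss is $\sum_{i\text{ active}}qH_i\,1[\hat\pi(o_i)\ne a_i]\le D$.

Fix $i$. Condition on its being active, on the set $K$ of other active indices, and on their pairs. Then $(a_i,o_i)$ is uniform over $k(l-|K|)$ pairs. Let $\nu^-\in\mathcal M(\boldsymbol s)$ be the problem in which only the indices in $K$ are active. It does not depend on $(a_i,o_i)$, so a run on $\nu^-$ has $\hat\pi(o_i)\ne a_i$ with probability at least $1/2$.

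Couple that run with the run on the actual problem, by attaching an independent coin of bias $q$ to each sample of $(a_i,o_i)$. The runs agree unless a coin comes up on one of the samples drawn in the run on $\nu^-$. Averaged over $(a_i,o_i)$, this has probability at most $q\bar N/(k(l-|K|))$.

The variable $l-|K|$ is one plus a binomial with parameters $l-1$ and $1/2$. Lemma 1(b) gives $E[1/(l-|K|)]\le4/l$. Summing over $i$,

$$
E[\text{loss}]\ge\frac D2\left(\frac12-\frac{4q\bar N}{kl}\right).
$$

Together with (10), this proves the claim.

Taking $q=1$ and $H_i=1$ gives $D=l\ge20\epsilon$, and so

$$
\bar N\ge kl/20. \tag{11}
$$

If $n^*\ge400$, take $n=n^*/400$, $q=1/n$ and $H_i=\min(1,\sqrt{ns_i})$. Then $D=\phi(n)\ge20\phi(n^*)=20\epsilon$ by (4), so $\bar N\ge kl\,n^*/8000$. If $n^*<400$, the same bound follows from (11).

*Step 3: the term $\|\boldsymbol s\|_{1/3}/\epsilon^2$.* Assume $\boldsymbol s\ne0$. We now let

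$$
T=\frac{\|\boldsymbol s\|_{1/3}}{(40\epsilon)^3},\qquad\Delta_o=\Big(\frac{s_o}T\Big)^{1/3},\qquad\tau_o=\sqrt{\frac{s_o}k}\le\frac12,
$$

so that $\sum_o\Delta_o=40\epsilon$. It suffices to show that $\bar N\ge\epsilon T/4$.

Let $\mathcal G=\{o:0<\Delta_o\le\tau_o/2\}$ and $D=\sum_{o\in\mathcal G}\Delta_o$. For $o\notin\mathcal G$, either $\Delta_o=0$ or $T\Delta_o=s_o/\Delta_o^2<4k$. If $D<20\epsilon$, summing over these observations and using (11) gives $20\epsilon T\le4kl\le80\bar N$, as required.

Suppose then that $D\ge20\epsilon$. Give weight $0$ to all pairs at observations outside $\mathcal G$. For each $o\in\mathcal G$, independently, draw a uniform action $a_o$ and declare $o$ active with probability $1/2$. The weights at $o$ take the values $0$ and $2\tau_o$. The larger value has probability $1/2$, except that for the pair $(a_o,o)$ of an active $o$ it has probability $1/2+\Delta_o/(2\tau_o)$. Every variance at $o$ is at most $\tau_o^2$, so the problem is in $\mathcal M(\boldsymbol s)$. The loss is $\sum_{o\text{ active}}\Delta_o1[\hat\pi(o)\ne a_o]\le D$.

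By (5),

$$
\mathrm{kl}\Big(\frac12,\frac12+\frac{\Delta_o}{2\tau_o}\Big)\le\frac{4\Delta_o^2}{3\tau_o^2}\le\frac{2k}{T\Delta_o}.
$$

Fix $o\in\mathcal G$. Compare the law of $(a_o,\hat\pi)$ given that $o$ is inactive with its law given that $o$ is active. Apply Lemma 2 with $a_o$ and the choices at the other observations fixed, and then average, using convexity of the divergence. The divergence is at most

$$
\frac{E[N_o\mid o\text{ inactive}]}k\cdot\frac{2k}{T\Delta_o}\le\frac{4E[N_o]}{T\Delta_o}.
$$

When $o$ is inactive, $\hat\pi(o)\ne a_o$ with probability at least $1/2$. Pinsker's inequality and then the Cauchy–Schwarz inequality give

$$
E[\text{loss}]\ge\sum_{o\in\mathcal G}\frac{\Delta_o}2\left(\frac12-\sqrt{\frac{2E[N_o]}{T\Delta_o}}\right)\ge\frac D4-\sqrt{\frac{D\bar N}{2T}}.
$$

By (10), $\bar N\ge DT/50\ge\epsilon T/4$. $\blacksquare$

## Related Work

Ortiz & Kaelbling (2000) is the source of our model and of the bound (1). Charnes & Shenoy (2004) develop a Monte Carlo method for IDs with several decisions. Two-stage estimation goes back to Stein (1945). Dagum et al. (2000) and Mnih, Szepesvári, & Audibert (2008) give variance-adaptive estimators for one bounded mean, so removing the power $4/3$ from (1) is not new in itself.

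With one observation, the problem is that of finding a near-best arm of a bandit. Even-Dar, Mannor, & Mansour (2002) removed the factor $\ln k$ by median elimination, and Mannor & Tsitsiklis (2004) proved a matching lower bound. Zhou & Tian (2022) give tight bounds for unequal but known sub-Gaussian parameters.

The closest result for unknown variances is that of Lu, Tao, & Zhang (2021). For rewards in $[0,1]$, they find a near-best arm using, with probability at least $1-\delta$,

$$
O\Big(\sum_a\Big(\frac{\sigma_a^2}{\epsilon^2}+\frac1\epsilon\Big)\Big(\ln\frac1\delta+\ln\ln\frac1\epsilon\Big)\Big)
$$

samples. They group arms by estimated variance so that each round removes a fixed fraction of the total cost. Our pivot rule pursues the same goal without groups, and our bound (6), which is in expectation, has no $\ln\ln(1/\epsilon)$ term. Random pivots come from Hoare (1961), and Chen, Gupta, & Li (2016) prune arms against a random subset.

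Other work measures the cost of exact identification through the gaps between values. This includes Lu, Tao, & Zhang (2021) and the resolutions of the gap-entropy conjecture (Aronow, Kallus, & Lopatto, 2026; Yao, Zhao, & Zhou, 2026). Our bounds do not exploit gaps and do not subsume those results.

Gabillon et al. (2011) study the identification of the best arm in each of several bandits under a fixed budget. A criterion that averages the loss over the selected arms appears in Zhou, Chen, & Li (2014). Chen, Gupta, & Li (2016) extend it to matroids, which include our problem as a special case. Their bound does not depend on the variances. In our notation it is $O(kl^2(l+L)/\epsilon^2)$ plus a further term.

Shahverdikondori, Etesami, & Kiyavash (2026) study a learner that chooses which context to sample. For known context probabilities $p_o$ and a large budget $n$, they show that the minimax expected loss has order $\sqrt{k/n}\,\|\boldsymbol p\|_{2/3}$. This corresponds to the first term of (2) with $s_o$ of order $kp_o^2$, so that exponent is already present in their work. They also treat unknown probabilities, learned by observing random contexts. Their analysis is worst-case over the reward variances. Our contributions are the adaptation to unknown variances, the dependence on $\delta$, the term $kl\,n^*$, and the tightness of the whole expression.

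Setting clipping levels from a separate sample is familiar from trimmed-mean estimation (Lugosi & Mendelson, 2021). Steps 2 and 3 of our lower bound follow the coordinate-wise method of Assouad (1983).

## Examples

We evaluate (2) on three families of problems with weights in $[0,1]$.

**One noisy observation** Let $s_1=k/4$, let the other total variances be zero, and let $\epsilon\le1/l$. Then $n^*\le1/\epsilon$ and $C(\boldsymbol s)=\Theta(kL/\epsilon^2)$. The bound (1) is at least of order $kl^2L/\epsilon^2$. So is the bound of Chen, Gupta, & Li (2016), and so is that of Lu, Tao, & Zhang (2021) applied to each observation with error $\epsilon/l$. We gain a factor of order at least $l^2$ over all three.

**All observations noisy** Let every $s_o$ equal $k/4$, and let $\epsilon\le l$. Then $n^*\le l/\epsilon$ and $C(\boldsymbol s)=\Theta(kl^2(l+L)/\epsilon^2)$. This is the leading term of Chen, Gupta, & Li (2016). It improves on (1) by a factor of order at least $\min(l,\ln(kl/\delta))$.

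**A few slightly noisy observations** Let $k\le l$, $\epsilon\le1/20$ and $\delta=1/10$. Give $m=\lfloor\sqrt{kl}\rfloor$ observations total variance $\epsilon/m$, and give the rest zero. Then $n^*=m/\epsilon$, so $kl\,n^*=\Theta((kl)^{3/2}/\epsilon)$. All the other terms of (2) are $O(kl/\epsilon)$. By Theorem 4, the search for the noisy observations forces an extra factor of order $\sqrt{kl}$.

No $\boldsymbol s$ gives a factor of larger order. Indeed, $\phi(n)\le n^{-2/3}\sum_os_o^{1/3}$, so

$$
kl\,n^*\le\frac{kl\,\|\boldsymbol s\|_{1/3}^{1/2}}{\epsilon^{3/2}}\le\frac{\sqrt{kl}}2\left(\frac{kl}\epsilon+\frac{\|\boldsymbol s\|_{1/3}}{\epsilon^2}\right).
$$

## Summary and Conclusion

We have determined, up to a universal constant, the expected number of samples needed to select a near-optimal strategy from weights in $[0,1]$. The answer is the worst case over $\mathcal M(\boldsymbol s)$, and it holds for every list $\boldsymbol s$ of total variances when $\epsilon\le l/20$ and $\delta\le1/10$. One method attains it for all lists without knowing which one applies. For unequal known ranges, we have given an upper bound that improves on the sequential method, but no matching lower bound.

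The lower bound does not cover methods that use more of the structure of the ID, for instance by sharing one simulation among several actions or observations. We have not optimized the constants or run experiments. It remains open to combine these bounds with the savings that are possible when the best actions are well separated from the rest.
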